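# How sparse can the principal orthogonal complement be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of the POET estimators of Xu, Ma, Wang and Feng (2025) are governed by the row sparsity $m_d=\max_i\sum_j|\Sigma_{0u,ij}|^v$ of the principal orthogonal complement $\Sigma_{0u}$. This matrix must annihilate the $m$ leading eigenvectors, so its sparsity cannot be chosen freely. We ask how small $m_d$ can be when the loadings are given and the nonspiked eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$. For incoherent loadings in general position, we reduce the combinatorial case $v=0$ to a convex program, up to constant factors in $m_d$ and $\varepsilon$. For independent, bounded, continuous loadings and $d\to\infty$, the minimum has exact order
$$m\,\mathbb 1(v=0)+\frac{\min\{\sqrt m,\ \log(1/\varepsilon)\}^{2-v}}{\varepsilon^{2-2v}},\qquad 0\le v\le1 .$$
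In particular, for every $v>0$ it is bounded independently of the number of factors. For $v=0$ and $v=1$ we also find the exact order when $m$ and $1/\varepsilon$ grow with $d$.

*Keywords:* Factor model; Kadison–Singer problem; POET; Rademacher projection; Spectral sparsification.

## 1 Introduction

A standard way to estimate a large covariance matrix is to remove a few principal components and threshold what remains. This is the POET method of Fan, Liao and Mincheva (2013), carried over to elliptical data by Fan, Liu and Wang (2018) and Ding and Zheng (2024). Usually the matrix assumed to be sparse is the covariance of the idiosyncratic errors, which is a free parameter. Xu et al. (2025), who build POET estimators from spatial signs and Tyler's M-estimator, place the assumption on the spectral remainder of the scatter matrix itself:
$$\Sigma_{0u}=\sum_{j>m}\lambda_j(\Sigma_0)\,u_j(\Sigma_0)u_j(\Sigma_0)^\top .$$
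This matrix has a prescribed $m$-dimensional kernel and is well conditioned on the orthogonal complement. The obvious matrix with these properties is a projection, which is dense. It is therefore natural to ask how sparse $\Sigma_{0u}$ can be.

For one factor with equal loadings, the question is classical. Laplacians of Ramanujan graphs have $O(\varepsilon^{-2})$ entries per row (Lubotzky, Phillips and Sarnak, 1988), and Batson, Spielman and Srivastava (2012) sparsify every graph Laplacian to this average degree. Bhattacharjee et al. (2023) prove a matching lower bound for approximations of the all-ones matrix. We use their comparison of $\ell_1$ and $\ell_2$ norms in Lemma 4.

For general matrices, entrywise sampling gives sparse approximations in spectral norm but does not preserve a kernel (Achlioptas and McSherry, 2007; Braverman et al., 2021). Jhurani (2013) preserves null spaces by optimizing over a chosen sparsity pattern. The closest general tool is the partial colouring theorem of Reis and Rothvoss (2020), in the form with linear constraints given by Lau, Wang and Zhou (2024). It can preserve a kernel while bounding the total number of entries. It does not bound the worst row, which is what $m_d$ measures, and it does not identify the optimum for given loadings.

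We first prove a sparsification theorem that preserves a subspace exactly and controls every row, with no logarithmic loss. It reduces the case $v=0$ to the convex case $v=1$. We then determine the optimum for independent loadings. The logarithm in the answer comes from the device behind Pisier's (1980) bound for the Rademacher projection, and a matching lower bound shows that it cannot be removed.

Section 2 treats given loadings and Section 3 treats independent loadings. Section 4 concludes. The proofs are in the Appendix, and they use no theorem of Xu et al. (2025).

*Notation:* We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. With the convention $0^0=0$, put
$$\|A\|_{(v)}=\max_i\sum_j|A_{ij}|^v,\qquad K(A)=\max_i\sum_{j\ne i}|A_{ij}| .$$
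For $v\in[0,1]$, $\|\cdot\|_{(v)}$ is subadditive and submultiplicative. The vectors $e_i$ form the standard basis. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 2 Sparse Complements for Given Loadings

### 2.1 The class of principal orthogonal complements

Let $\Gamma\in\mathbb R^{d\times m}$ have the leading eigenvectors as its orthonormal columns, and let $\gamma_1,\dots,\gamma_d$ be its rows. Put
$$P=\Gamma\Gamma^\top,\qquad Q=I_d-P,\qquad \alpha=\max_i\|\gamma_i\|,\qquad \mu=d\alpha^2\ge m .$$
We scale the scatter matrix so that its nonspiked eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$. The possible complements then form the class
$$\mathcal A(\Gamma,\varepsilon)=\{A=A^\top:\ A\Gamma=0,\ \|A-Q\|\le\varepsilon\},$$
and the least possible value of $m_d$ is
$$m_v^*(\Gamma,\varepsilon)=\min_{A\in\mathcal A(\Gamma,\varepsilon)}\|A\|_{(v)} .$$

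**Assumption 1.** $0<\varepsilon\le 1/2$ and $\mu\le\varepsilon^2d$.

Xu et al. assume a fixed number of distinct spikes of order $d$ and a bounded diagonal, which gives $\mu=O(1)$. Conversely, suppose $\mu=O(1)$ and $A\in\mathcal A(\Gamma,\varepsilon)$. If $\Lambda$ is diagonal with distinct entries of order $d$, then $\Gamma\Lambda\Gamma^\top+A$ satisfies their Assumptions 1 and 2 and has complement $A$.

Our first observation is that a sparse complement cannot be local.

**Proposition 1.** *Under Assumption 1, let $A\in\mathcal A(\Gamma,\varepsilon)$, $v\in[0,1]$ and $\tau>0$ satisfy $\tau^{1-v}\|A\|_{(v)}\le m/(8\mu)$. Partition the variables in any way into groups of size at most $d/(2\mu)$. Then at least $md/(12\mu)$ entries of $A$ join different groups and exceed $\tau$ in absolute value.*

With $\tau$ equal to the POET threshold, the sparsity condition in Theorem 2 of Xu et al. reads $\tau^{1-v}m_d\to0$. It therefore forces a form of expansion on the entries above the threshold. Their graph cannot be a band of fixed width, a lattice, or a union of small blocks.

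**Remark 1.** Since $\Sigma_{0u}$ is singular, the matrix $\Sigma_{0u}^{-1}$ in Xu et al. needs an interpretation. For the Moore–Penrose inverse, the map $A\mapsto(1-\varepsilon^2)A^+$ is a bijection of $\mathcal A(\Gamma,\varepsilon)$. Under this reading, our results also give the least order of their precision sparsity $M_d$.

### 2.2 Reduction to a convex program

Algorithm 1 turns a matrix with small row sums into one with few entries per row. It relies on the solution of the Kadison–Singer problem, and we make no claim about its running time.

> **Algorithm 1.** Sparsification with prescribed action on $\Gamma$
>
> **Require:** a symmetric matrix $M$, the matrix $\Gamma$, and an accuracy $\eta$.
> 1. Round the off-diagonal entries of $M$ to a grid, keeping both the error $X$ and every row of $X\Gamma$ small.
> 2. Halve the set of variables repeatedly, balancing the rows of $(\Gamma,X\Gamma)$, until the blocks have size $O(\mu)$.
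> 3. Solve $F\Gamma=X\Gamma$ with $F$ symmetric and supported on the diagonal blocks and on a de Bruijn graph of blocks.
> 4. Return $M'=M+X-F$.

The difficulty in Step 3 is symmetry. Each block has a skew-symmetric $m\times m$ obstruction to a local solution. These obstructions sum to zero, and Step 2 allows them to be cancelled along a graph of bounded degree at bounded cost.

**Theorem 2.** *For every $\Gamma$, every symmetric $M$ and every $\eta>0$, there is a symmetric $M'$ with*
$$M'\Gamma=M\Gamma,\qquad \|M'-M\|\le\eta,\qquad \|M'\|_{(0)}\le C\Big(\mu+\frac{\|M\|_{(1)}^2}{\eta^2}\Big).$$

The number $m_1^*(\Gamma,\varepsilon)$ is the value of a semidefinite program. The next theorem compares it with the combinatorial minimum.

**Theorem 3.** *Under Assumption 1,*
$$\frac{m_1^*(\Gamma,\varepsilon)^2}{100\,\varepsilon^2}\ \le\ m_0^*(\Gamma,\varepsilon)\ \le\ C\Big\{\mu+\frac{m_1^*(\Gamma,\varepsilon/2)^2}{\varepsilon^2}\Big\}.$$
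*If every $m$ rows of $\Gamma$ are linearly independent, then also $m_0^*(\Gamma,\varepsilon)\ge m+1$.*

For loadings in general position with $\mu=O(m)$, the bounds match up to constants and the halving of $\varepsilon$. Moreover, $m_1^*\le\|Q\|_{(1)}\le1+\sqrt\mu$. Hence, for fixed $\varepsilon$, every loading space allowed by Xu et al. has a complement with $m_d=O(1)$.

## 3 Sparse Complements for Independent Loadings

**Assumption 2.** The columns of $\Gamma$ span the column space of $B\in\mathbb R^{d\times m}$. The entries of $B$ are i.i.d. from a fixed law $\pi$ on $[-\beta,\beta]$ with mean zero, variance one and no atoms.

Only the span matters, so the columns may be given different variances. Define
$$\psi=\max\Big\{1,\sqrt{\frac m{\log d}}\Big\},\qquad K_*=\min\Big\{\sqrt m,\ \psi\Big(1+\frac{\log(1/\varepsilon)}{\log (2\psi)}\Big)\Big\}.$$

**Theorem 4.** *Under Assumption 2, let $m$ and $\varepsilon\in(0,1/2]$ depend on $d$, with $m/\varepsilon\le d^{1/100}$. With probability tending to one as $d\to\infty$,*
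$$m_1^*(\Gamma,\varepsilon)\asymp K_*,\qquad m_0^*(\Gamma,\varepsilon)\asymp m+\frac{K_*^2}{\varepsilon^2}.$$
*The constants depend only on $\beta$.*

When $m$ is fixed, as in Xu et al., we obtain the answer for every exponent.

**Theorem 5.** *Under Assumption 2, fix $m$, $\varepsilon\in(0,1/2]$ and $v\in[0,1]$. With probability tending to one as $d\to\infty$,*
$$m_v^*(\Gamma,\varepsilon)\asymp m\,\mathbb 1(v=0)+\frac{\min\{\sqrt m,\log(1/\varepsilon)\}^{2-v}}{\varepsilon^{2-2v}} .$$
*The constants depend only on $\beta$ and $v$.*

The first term is the cost of exact orthogonality, and the second is the cost of a flat spectrum. For $v=0$, the one-factor rate $\varepsilon^{-2}$ is multiplied by $m$ only until $m$ reaches $\log^2(1/\varepsilon)$. Further factors are paid for additively. For $v>0$ they do not change the order.

**Remark 2.** The bound free of $m$ fails for general incoherent loadings, as a standard Hadamard example shows (compare Braverman et al., 2021). Let $H$ be an $m\times m$ Hadamard matrix. Take $2m$ equal groups of variables whose loadings are the rows of $I_m$ and of $H/\sqrt m$. The matrix $Z=\begin{pmatrix}0&H^\top\\H&0\end{pmatrix}\otimes\mathbf 1\mathbf 1^\top$ satisfies $\langle P,Z\rangle=\|QZQ\|_*=d\sqrt m/2$. Hence $K(A)\ge-\langle A,Z\rangle/d\ge(1-\varepsilon)\sqrt m/2$ for every $A\in\mathcal A(\Gamma,\varepsilon)$.

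## 4 Conclusion

A sparse principal orthogonal complement exists for every admissible loading space, but its large entries must connect the variables globally. Its least row sparsity is described by a convex program and has an explicit order for independent loadings.

For $0<v<1$ and growing $m$, Theorem 4 and Lemma 4 give the lower bound $cK_*^{2-v}\varepsilon^{2v-2}$. We have matched it only for fixed $m$. Unbounded loadings and sharp constants are not treated here.

## 5 Appendix

### 5.1 Useful Lemmas

Lemma 1 is Theorem 1.5 of Bownik (2024). It belongs to the higher-rank extensions of the theorem of Marcus, Spielman and Srivastava (2015); see also Brändén (2018).

**Lemma 1.** *Let finitely many positive semidefinite matrices $T_e$ satisfy $\|\sum T_e\|\le b$ and $\operatorname{tr}T_e\le t$. There are signs $\sigma_e$ with $\|\sum\sigma_eT_e\|\le6\sqrt{bt}$. If the indices are partitioned into pairs, the signs can be taken opposite within each pair.*

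*Proof.* Scale so that $b=1$. Bownik's theorem selects one index from each pair so that the selected sum is within $2\sqrt t+t$ of $\frac12\sum T_e$ in spectral norm. This proves the claim for $t\le1$, and the claim is trivial for $t>1$. If no pairs are given, pair each $T_e$ with a zero matrix. ∎

The next lemma uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986).

**Lemma 2.** *Let $T_e\succeq0$, $\operatorname{tr}T_e\le6$, $w_e\ge0$, $\|\sum w_eT_e\|\le b$ and $0<t\le b$. There are $w'_e\in\{0,t,2t,\dots\}$ with $\|\sum(w_e'-w_e)T_e\|\le C\sqrt{bt}$.*

*Proof.* Round the weights down to multiples of $2^{-L}t$, with $L$ so large that the error is at most $\sqrt{bt}$. Suppose the current weights are multiples of $2^{-k}t$ and their weighted sum has norm $b_k$. Apply Lemma 1 to the matrices $2^{-k}tT_e$ whose weight is an odd multiple, and add $\sigma_e2^{-k}t$ to those weights.

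The new weights are nonnegative multiples of $2^{1-k}t$, and the sum moves by at most $15\sqrt{b_k2^{-k}t}$. Hence $\sqrt{b_{k-1}}\le\sqrt{b_k}+8\sqrt{2^{-k}t}$, so $b_k\le Cb$ for all $k$. Summing the errors over $k=L,\dots,1$ gives the claim. ∎

The next lemma is the main tool. Its first step is the repeated halving of Nitzan, Olevskii and Ulanovskii (2016).

**Lemma 3.** *Let $R\in\mathbb R^{d\times m}$ have rows $r_i$. Suppose $\Gamma^\top R$ is symmetric, $\|R\|\le\zeta$ and $\max_i\|r_i\|\le\zeta\alpha$. There is a symmetric $F$ with $F\Gamma=R$, $\|F\|\le C\zeta$ and $\|F\|_{(0)}\le C\mu$.*

*Proof.* Scale so that $\zeta=1$. If $\alpha^2>10^{-4}/2$, then $d\le C\mu$, and $F=R\Gamma^\top+\Gamma R^\top-PR\Gamma^\top$ works. Otherwise choose $q=2^\ell$, $\ell\ge1$, with $10^{-4}/2<q\alpha^2\le10^{-4}$.

***Step I. Build a balanced tree.*** Let $z_i=(\gamma_i,r_i)\in\mathbb R^{2m}$. Give the variables $\lceil\mu\rceil$ colours $c(i)$, each used at most $2/\alpha^2$ times, and put
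$$T_i=z_iz_i^\top\oplus\alpha^2e_{c(i)}e_{c(i)}^\top .$$
Then $\|\sum T_i\|\le2$ and $\operatorname{tr}T_i\le3\alpha^2$.

Start from $I_\emptyset=\{1,\dots,d\}$. For each binary word $u$ of length $k<\ell$, split $I_u$ into $I_{u0}$ and $I_{u1}$ by the signs of Lemma 1. Write $\bar T_u=2^{k}\sum_{i\in I_u}T_i$. If $\|\bar T_u\|\le3$, then $\bar T_{u0}$ and $\bar T_{u1}$ are within $18\alpha2^{k/2}$ of $\bar T_u$. By induction, every word of length $k\le\ell$ satisfies
$$\|\bar T_u-\bar T_\emptyset\|\le50\alpha2^{k/2}\le\tfrac12\,2^{(k-\ell)/2}.\tag{A.1}$$

Let $\Gamma_u,R_u$ be $\Gamma,R$ with the rows outside $I_u$ set to zero. For a word $a$ of length $\ell$, (A.1) gives
$$\Gamma_a^\top\Gamma_a\succeq I_m/(2q),\qquad \|\Gamma_a\|^2,\ \|R_a\|^2\le3/q .$$
The trace of the colour block gives $q\alpha^2|I_a|\le3\lceil\mu\rceil$, so $|I_a|\le C\mu$.

Write $\Gamma_u^\top R_u=S_u+N_u$, with $S_u$ symmetric and $N_u$ skew-symmetric. Then $N_u=N_{u0}+N_{u1}$ and $N_\emptyset=0$. By (A.1),
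$$\|N_u\|\le2^{-k}2^{(k-\ell)/2}\quad\text{for }u\text{ of length }k.\tag{A.2}$$

***Step II. Route the skew-symmetric parts.*** On words of length $\ell$, draw arcs from $a=a_1\cdots a_\ell$ to $0a_1\cdots a_{\ell-1}$ and to $1a_1\cdots a_{\ell-1}$. For $0\le k\le\ell$ define
$$N_a^{(k)}=2^{-k}N_{a_{k+1}\cdots a_\ell}.$$
Thus $N_a^{(0)}=N_a$ and $N_a^{(\ell)}=0$, and (A.2) gives $\|N_a^{(k)}\|\le2^{-k/2}/q$.

The in-neighbours of $b$ are $b_2\cdots b_\ell0$ and $b_2\cdots b_\ell1$, so $\sum_{a\to b}N_a^{(k)}=2N_b^{(k+1)}$ for $k<\ell$. Put $Y_a=\frac12\sum_{k<\ell}N_a^{(k)}$. This matrix is skew-symmetric with $\|Y_a\|\le2/q$, and telescoping gives
$$2Y_b-\sum_{a\to b}Y_a=N_b .\tag{A.3}$$

***Step III. Assemble $F$.*** Let $H_a=\Gamma_a(\Gamma_a^\top\Gamma_a)^{-1}$, so that $H_a^\top\Gamma=I_m$ and $\|H_a\|^2\le2q$. Define
$$F=\sum_a\big(R_aH_a^\top+H_aR_a^\top-H_aS_aH_a^\top\big)+\sum_{a\to b}\big(H_aY_aH_b^\top+H_bY_a^\top H_a^\top\big).$$
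The first sum maps $\Gamma$ to $R-\sum_aH_aN_a$. By (A.3), the second maps it to $\sum_aH_aN_a$. Hence $F\Gamma=R$. In the partition $(I_a)$, each block row of $F$ has at most five nonzero blocks, each of norm at most $C$. Both bounds follow. ∎

**Lemma 4.** *Under Assumption 1, every $A\in\mathcal A(\Gamma,\varepsilon)$ satisfies $3/8\le A_{ii}\le3/2$ and $\|A\|_{(1)}\le5K(A)$. For $v\in[0,1]$,*
$$K(A)^{2-v}(2\varepsilon)^{2v-2}\le\|A\|_{(v)}\le2+\|A\|_{(0)}^{1-v/2}(2\varepsilon)^v .$$

*Proof.* We have $(1-\varepsilon)(1-\alpha^2)\le A_{ii}\le1+\varepsilon$. Take a nonzero $x$ with $Ax=0$ and read this equation at a coordinate where $|x_i|$ is largest. This gives $K(A)\ge3/8$, and hence $\|A\|_{(1)}\le5K(A)$.

Off the diagonal, $A$ agrees with $(A-Q)-P$. So the off-diagonal part $a$ of any row has $\|a\|\le\varepsilon+\alpha\le2\varepsilon$. If $a$ has $k$ nonzero entries, Hölder's inequality gives
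$$\Big(\sum|a_j|\Big)^{2-v}\le\Big(\sum|a_j|^v\Big)\|a\|^{2-2v},\qquad \sum|a_j|^v\le k^{1-v/2}\|a\|^v .\qquad∎$$

The last lemma is the device used to prove Pisier's inequality. For $x,y\in[-\beta,\beta]^m$, let $\chi_S(x)=\prod_{l\in S}x_l$ and
$$\Phi_\rho(x,y)=\prod_{l=1}^m(1+\rho x_ly_l)=\sum_{S}\rho^{|S|}\chi_S(x)\chi_S(y).$$
For $|\rho|\le\beta^{-2}$, $\Phi_\rho(x,\cdot)$ is a probability density with respect to $\pi^m$.

**Lemma 5.** *Let $0<r\le1/(4\beta^2)$, and let $p$ be the least positive integer with $(2r)^p\le\varepsilon/2$. There is a signed measure $\omega$ on $[-r,r]$, with at most $p+2$ atoms and total variation at most $p/r$, such that*
$$\Phi(x,y):=\int\Phi_\rho(x,y)\,d\omega(\rho)=x^\top y+h(x,y),\qquad h(x,y)=\sum_{|S|>p}\hat\omega_{|S|}\chi_S(x)\chi_S(y),$$
*where $|\hat\omega_j|\le\varepsilon/2$ for all $j>p$.*

*Proof.* Bernstein's inequality gives $|f'(0)|\le(p/r)\max_{[-r,r]}|f|$ for polynomials of degree at most $p$. So $f\mapsto f'(0)$ lies in $p/r$ times the convex hull of the signed point evaluations. Carathéodory's theorem represents it by a measure $\omega$ as stated. The moments $\hat\omega_j=\int\rho^jd\omega$ equal $\mathbb 1(j=1)$ for $j\le p$. For $j>p$ they are at most $pr^p\le(2r)^p$ in absolute value. ∎

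### 5.2 Proof of Proposition 1

For a group $S$, let $\Gamma_S$ keep the rows of $\Gamma$ in $S$, and put $G_S=\Gamma_S^\top\Gamma_S$. Then $\|G_S\|\le|S|\alpha^2\le1/2$ and $\sum_SG_S=I_m$. Since $A\succeq Q/2$,
$$\sum_S\sum_{i,j\in S}A_{ij}P_{ij}=\sum_S\operatorname{tr}(\Gamma_S^\top A\Gamma_S)\ge\frac12\sum_S\operatorname{tr}(G_S-G_S^2)\ge\frac m4 .$$
Now $\langle A,P\rangle=0$ and $|P_{ij}|\le\mu/d$. So the entries of $A$ between groups have absolute sum at least $md/(4\mu)$. Those of size at most $\tau$ contribute at most $d\tau^{1-v}\|A\|_{(v)}\le md/(8\mu)$. Each remaining entry contributes at most $3/2$. ∎

### 5.3 Proof of Theorem 2

Let $K=\max(\|M\|_{(1)},\eta)$ and $t=c\eta^2/K$, with $c$ small. For $e=\{i,j\}$, $i\ne j$, write $M_{ij}=\theta_ew_e$ with $\theta_e=\pm1$ and $w_e\ge0$. Define $T_e$ on the direct sum of $\mathbb R^d$ and $d$ copies of $\mathbb R^{1+m}$. It is block diagonal with three nonzero blocks $zz^\top$, where

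- $z=e_i+\theta_ee_j$ in $\mathbb R^d$;
- $z=(1,\theta_e\gamma_j/\alpha)$ in the $i$th copy;
- $z=(1,\theta_e\gamma_i/\alpha)$ in the $j$th copy.

Then $\operatorname{tr}T_e\le6$. Also $\|\sum w_eT_e\|\le2K$, by row sums in the first block and by traces in the others. Lemma 2 gives weights $w'_e$ with error at most $\zeta=C\sqrt c\,\eta$.

Let $X_{ij}=\theta_e(w'_e-w_e)$ and $X_{ii}=0$. Let $D$ be diagonal with $D_{ii}=\sum_{e\ni i}(w_e'-w_e)$. The first block gives $\|X+D\|\le\zeta$. The first column of the $i$th copy gives $|D_{ii}|\le\zeta$ and $\|\sum_jX_{ij}\gamma_j\|\le\zeta\alpha$. Thus $\|X\|\le2\zeta$, and each row of $M+X$ has at most $1+(K+\zeta)/t$ nonzero entries.

Apply Lemma 3 to $R=X\Gamma$ and put $M'=M+X-F$. Then $M'\Gamma=M\Gamma$, and $\|M'-M\|\le C\zeta\le\eta$ if $c$ is a small enough absolute constant. Finally, $\|M'\|_{(0)}\le C(\mu+K^2/\eta^2)$, which is the claim since $\mu\ge1$. ∎

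### 5.4 Proof of Theorem 3

The first inequality is Lemma 4 with $v=0$. For the second, apply Theorem 2 with $\eta=\varepsilon/2$ to a matrix attaining $m_1^*(\Gamma,\varepsilon/2)$. Finally, each row of $A\in\mathcal A(\Gamma,\varepsilon)$ is a nontrivial linear relation among the $\gamma_j$. In general position, such a relation has at least $m+1$ terms. ∎

### 5.5 Proof of Theorem 4

Constants may depend on $\beta$, and all events below have probability tending to one. Let $x_i$ be the rows of $B$ and put $\xi_{ij}=x_i^\top x_j$. Since $\mathbb E\|B^\top B/d-I_m\|_F^2\le\beta^4m^2/d$, we may assume
$$\|B^\top B/d-I_m\|\le d^{-0.4},\qquad \max_{i,j}|dP_{ij}-\xi_{ij}|=o(1),\qquad \mu\le2\beta^2m .\tag{B.1}$$
In particular, Assumption 1 holds. Since $\pi$ has no atoms, every $m$ rows are almost surely linearly independent.

Halving $\varepsilon$ changes $K_*$ by a bounded factor, and the argument below uses only $m/\varepsilon=O(d^{0.01})$. By Theorem 3, it therefore suffices to prove $m_1^*\asymp K_*$.

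***Step I. Show that $m_1^*\le CK_*$.*** The matrix $Q$ gives $m_1^*\le C\sqrt m$. Apply Lemma 5 with $r=1/(100\beta^2\psi)$. Then
$$p/r\le C\psi\{1+\log(1/\varepsilon)/\log(2\psi)\},$$
so it remains to show $m_1^*\le p/r+C$.

A centred variable $z$ with $|z|\le r\beta^2$ satisfies $\mathbb E(1+z)^4\le1+11r^2\beta^4$. Hence, for $|\rho|\le r$,
$$\int\Phi_\rho(x,\cdot)^4\,d\pi^m\le\exp(11r^2\beta^4m)\le d^{0.0011}.$$
Since $p/r\le C\sqrt m\log d$ and $|x^\top y|\le\beta^2m$, for large $d$ we obtain
$$\sup_x\|\Phi(x,\cdot)\|_{L^4}\le d^{0.02},\qquad \sup_x\|h(x,\cdot)\|_{L^4}\le d^{0.02}.\tag{B.2}$$

Let $H_{ij}=h(x_i,x_j)/d$ for $i\ne j$, and $H_{ii}=0$. Given $x_i$, the quantities $d^{-1}\sum_{j\ne i}|\Phi(x_i,x_j)|$ and $(HB)_{il}$ are sums of independent terms. The first has mean at most $p/r$ and the second has mean zero. By (B.2), their centred fourth moments are at most $Cd^{-1.92}$. A union bound gives
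$$\max_i\frac1d\sum_{j\ne i}|\Phi(x_i,x_j)|\le\frac pr+1,\qquad \|HB\|_{\max}\le d^{-0.1}.\tag{B.3}$$

We bound $\|H\|$ by a Hilbert–Schmidt comparison, in the spirit of Koltchinskii and Giné (2000). Let $\phi_i=h(x_i,\cdot)\in L^2(\pi^m)$ and $G_{ij}=\langle\phi_i,\phi_j\rangle/d$. The matrix $G$ has the same norm as the operator $d^{-1}\sum_i\phi_i\otimes\phi_i$. The mean of this operator has norm at most $\varepsilon^2/4$, because the $\chi_S$ are orthonormal. Its mean squared Hilbert–Schmidt deviation is at most $d^{-0.92}$.

Given $x_i$ and $x_j$, the entry $(H^2-G)_{ij}$ has variance at most $d^{-2.92}$ and mean at most $2d^{-1.96}$ in absolute value. Thus $\mathbb E\|H^2-G\|_F^2\le Cd^{-0.92}$, and
$$\|H\|^2\le\varepsilon^2/4+O_p(d^{-0.46}).$$
So $\|H\|\le\varepsilon$ with probability tending to one.

Consequently $A=Q-QHQ\in\mathcal A(\Gamma,\varepsilon)$. By (B.1) and (B.3), $\|HP\|_{\max}\le Cmd^{-1.1}$ and $\|PHP\|_{\max}\le\sqrt\mu\,\|HP\|_{\max}$. Both are $o(1/d)$. Therefore $A_{ij}=-\{\Phi(x_i,x_j)+o(1)\}/d$, uniformly in $i\ne j$, and (B.3) gives $\|A\|_{(1)}\le p/r+3$.

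***Step II. Show that $m_1^*\ge cK_*$.*** Let $T=3\beta^2m/\psi$. Then $|\xi_{ij}|\le T$ for all $i\ne j$, trivially if $\psi=1$ and by Hoeffding's inequality otherwise.

Fix any $A\in\mathcal A(\Gamma,\varepsilon)$. By (B.1), some row has $\|x_i\|^2\ge m/2$. Since $AB=0$, we have $A_{ii}\|x_i\|^2\le K(A)T$, so $K(A)\ge c\psi$. This settles the case $\sqrt\varepsilon>1/(90\beta^2)$, where $K_*\le C\psi$.

In the remaining case, redefine $p$ as the largest odd integer with
$$p\psi\le\sqrt m,\qquad(3\psi)^{p-1}\le\varepsilon^{-1/2}.$$
The value $1$ satisfies both conditions. Put $\lambda=pm/T=p\psi/(3\beta^2)$, so that $\lambda\ge cK_*$.

We test $A$ against an oscillating function, as in Bourgain's (1984) example for Pisier's inequality. Let $f(t)=\sin(p\arcsin t)$ on $[-1,1]$. Up to sign this is a Chebyshev polynomial, and its coefficients have absolute sum at most $3^p$. Put $Z_{ij}=f(\xi_{ij}/T)$ for $i\ne j$, and $Z_{ii}=0$. Then $\|Z\|_{\max}\le1$.

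For $k\le p$, the matrix with entries $(\xi_{ij}/T)^k$, diagonal included, is positive semidefinite with trace at most $d\psi^p$. Deleting a diagonal at most doubles the nuclear norm. Hence
$$\|Z\|_*\le2d(3\psi)^p.\tag{B.4}$$

From $\sin u\ge u-u^3/6$ for $u\ge0$, and $t\le\arcsin t\le1.6\,t$ on $[0,1]$, we get $tf(t)\ge pt^2-p^3t^4$ on $[-1,1]$. Also $\mathbb E\xi_{12}^2=m$ and $\mathbb E\xi_{12}^4\le3\beta^4m^2$. The corresponding U-statistics have variance at most $Cm^8/d\to0$. Together with (B.1), this gives
$$\frac{\langle P,Z\rangle}d\ge0.9\lambda-\frac{4\beta^4\lambda^3}m-o(1)\ge0.4\lambda,$$
because $4\beta^4\lambda^2/m\le4/9$. Since $Z$ has zero diagonal, (B.4) yields
$$K(A)\ge-\frac{\langle A,Z\rangle}d=\frac{\langle P,Z\rangle-\langle A-Q,Z\rangle}d\ge0.4\lambda-2\varepsilon(3\psi)^p\ge0.2\lambda .$$
The last step uses $2\varepsilon(3\psi)^p\le6\sqrt\varepsilon\,\psi\le18\beta^2\sqrt\varepsilon\,\lambda$. ∎

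### 5.6 Proof of Theorem 5

For fixed $m$ and large $d$, we have $K_*\asymp\min\{\sqrt m,\log(1/\varepsilon)\}$. Theorem 4 and Lemma 4 give the case $v=0$, all the lower bounds, and the upper bound $Cm^{1-v/2}\varepsilon^{2v-2}$. It remains to prove, for $v>0$, that
$$m_v^*\le C\{\log(1/\varepsilon)\}^{2-v}\varepsilon^{2v-2}.\tag{C.1}$$
Constants may depend on $\beta$ and $v$. They do not depend on $m$, $\varepsilon$, or the small number $\delta>0$ chosen at the end.

We first design a random row that reproduces its own loading vector up to $O(\delta)$. We then join such rows into a symmetric matrix and transfer it to the sample.

***Step I. Construct a random row.*** Split $[-\beta,\beta]$ into finitely many intervals of length at most $\delta$. Replace each value by the conditional mean of $\pi$ on its interval. The resulting law $\pi'$ has finite support, mean zero and variance $\kappa\in[1-\delta^2,1]\subset[1/2,1]$.

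For $|\theta|\le1/\beta$, the law $\pi_\theta(dy)=(1+\theta y)\pi'(dy)$ has mean $\theta\kappa$. A *stratified sample* of size $N\ge2$ from $\pi_\theta$ is obtained as follows: draw one independent uniform point from each of $N$ equal subintervals of $[0,1]$, permute the points at random, and apply the quantile function. It has three properties.

(a) Each member has law $\pi_\theta$.

(b) Its average is within $2\beta/N$ of $\theta\kappa$, because the quantile function is monotone.

(c) Two members have maximal correlation at most $1/(N-1)$. Indeed, centred functions with stratum means $f_k,g_k$ have covariance $-\sum_kf_kg_k/\{N(N-1)\}$.

Apply Lemma 5 with $r=1/(4\beta^2)$, so that $p\le C\log(1/\varepsilon)$, and put $t=\varepsilon^2/p$. Draw $x\sim\pi'$. We create *slots* $s$, each with a deterministic weight $c_s$ and a random value $y_s$.

For each atom $\rho$ of $\omega$, of mass $w$, create a group of $N_\rho=\lceil|w|/t\rceil+1$ *main* slots of weight $w/N_\rho$. Fill it with a stratified sample from $\pi_{\rho x}$, independently of the other groups given $x$. Each pair $(x,y_s)$ has the symmetric density $1+\rho xy$ with respect to $\pi'\otimes\pi'$. By (a) and (b), the residual $z_0=\kappa x-\sum c_sy_s$ satisfies
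$$\mathbb E(z_0\mid x)=0,\qquad |z_0|\le2\beta t(p+2)\le b_0:=6\beta\varepsilon^2 .$$

Suppose the current residual $z_j$ satisfies $\mathbb E(z_j\mid x)=0$ and $|z_j|\le b_j:=2^{-j}b_0$. Create $N=\lceil12\beta^2p\rceil$ *correction* slots, each of weight $\beta b_j/(\kappa N)\le2^{-j}t$. Fill them with a stratified sample from $\pi_\theta$, where $\theta=z_j/(\beta b_j)$. Subtract their weighted sum from $z_j$ to obtain $z_{j+1}$.

By (b), $|z_{j+1}|\le b_j/2$. Since $\mathbb E(\theta\mid x)=0$, each new $y_s$ has law $\pi'$ and is independent of $x$. Hence $\mathbb E(z_{j+1}\mid x)=0$. Stop when $b_j\le\delta$.

Now perform this construction independently in each of the $m$ coordinates, with the same slots and weights. From here on, $x$ and $y_s$ denote the resulting vectors in $\mathbb R^m$, and we call $(x,(y_s)_s)$ a *star*. It takes finitely many values, each pair $(x,y_s)$ is exchangeable, and
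$$\Big\|x-\sum_sc_sy_s\Big\|_{\max}\le C\delta .\tag{C.2}$$
The weights satisfy $|c_s|\le t$ and
$$\sum_s|c_s|\le Cp,\quad \sum_{\rm main}c_s^2\le C\varepsilon^2,\quad \sum_{\rm correction}|c_s|\le C\varepsilon^2,\quad \sum_s|c_s|^v\le Cpt^{v-1}.\tag{C.3}$$
The last bound uses $\sum_j2^{-jv}<\infty$.

***Step II. Bound the averaged operator.*** For a function $f$ of the star, put $f_s(a,b)=\mathbb E(f\mid x=a,y_s=b)$. Define a self-adjoint operator $W$ by
$$\mathbb E(f\,Wf)=\sum_sc_s\,\mathbb E\{f_s(x,y_s)f_s(y_s,x)\}.$$
Let $\mathbb Ef^2=1$, $\bar f(x)=\mathbb E(f\mid x)$ and $g_s=f_s(x,y_s)-\bar f(x)$.

Given $x$, the $g_s$ are centred, and those in different main groups are independent. The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). So (c) remains true for the vectors $y_s$. With sums over the main slots, this gives $\mathbb E(\sum g_s)^2\le2\sum\mathbb Eg_s^2$. Since $\sum\mathbb Eg_s^2=\mathbb E(f\sum g_s)$, we obtain $\sum\mathbb Eg_s^2\le2$.

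By exchangeability, (C.3) and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E(f\,Wf)-\sum_{\rm main}c_s\mathbb E\{\bar f(x)\bar f(y_s)\}\Big|\le\sum_{\rm main}|c_s|\big(2\|g_s\|_{L^2}+\|g_s\|_{L^2}^2\big)+C\varepsilon^2\le C\varepsilon .$$
The sum on the left is the quadratic form of the kernel $\Phi$ at $\bar f$. Under $(\pi')^m$, the $\chi_S$ are orthogonal with norm at most one. By Lemma 5, that form is within $\varepsilon/2$ of $\|\mathbb E(fx)\|^2$.

Exchangeability is a system of homogeneous linear equations, with integer coefficients, in the probabilities of the stars. We may therefore make these probabilities rational by an arbitrarily small change that keeps the support and exchangeability. By continuity, we can retain the bound just proved while changing the law of $x$ by factors within $1\pm\delta$.

Repeating stars, we represent this law as the uniform law on a finite set $\Omega$. The classes $\Omega_s(a,b)=\{x=a,\ y_s=b\}$ satisfy $|\Omega_s(a,b)|=|\Omega_s(b,a)|$. As a matrix, $W=\sum_sc_sW_s$, where $W_s$ is the transition matrix from each point of $\Omega_s(a,b)$ to a uniform point of $\Omega_s(b,a)$. If $X$ has rows $x(u)$, $u\in\Omega$, we have shown
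$$\big\|W-XX^\top/|\Omega|\big\|\le C\varepsilon .\tag{C.4}$$

***Step III. Give each slot a single neighbour.*** We use a variant of the 2-lifts of Bilu and Linial (2006) that doubles the vertices and halves the degrees.

Choose $k$ with $d\le d_*:=2^k|\Omega|<2d$. For all $s,a,b$, draw arcs of weight $c_s2^{-k}$ from $\Omega_s(a,b)$ to $\Omega_s(b,a)$, using $2^k$ successive cyclic shifts of one bijection. Loops and multiple arcs are allowed. The weighted adjacency matrix $M_k$ tends to $W$ as $d\to\infty$.

Suppose that, in each slot, every vertex has $2^j$ outgoing and $2^j$ incoming arcs, of weight $c_s2^{-j}$, where $j\ge1$. At each vertex and slot, pair the outgoing arcs, and separately pair the incoming arcs. Let $\sigma_e$ be signs that are opposite on outgoing pairs, and $\sigma'_e$ signs that are opposite on incoming pairs.

Replace each vertex $u$ by two copies $(u,\pm)$ carrying the same star. Replace each arc $e=(u,u')$ of weight $w_e$ by the arc from $(u,\sigma_e)$ to $(u',\sigma_e')$ of weight $2w_e$. All degrees are halved. In the orthonormal basis of even and odd functions, the new adjacency matrix is
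$$M_{j-1}=\begin{pmatrix}M_j&M^{\sigma'}\\M^{\sigma}&M^{\sigma\sigma'}\end{pmatrix},\qquad M^\sigma=\sum_{e=(u,u')}\sigma_ew_e\,e_ue_{u'}^\top .$$

To choose $\sigma$, apply the paired form of Lemma 1 to $T_e=|w_e|z_ez_e^\top$, where $z_e=e_u\oplus\operatorname{sgn}(w_e)e_{u'}$. These matrices have trace at most $2^{1-j}t$, and their sum has norm at most $Cp$. Since $M^\sigma$ is a block of $\sum\sigma_eT_e$,
$$\|M^\sigma\|\le C\sqrt{pt2^{-j}}=C\varepsilon2^{-j/2}.$$
To choose $\sigma'$, apply the lemma to the direct sum of $T_e$ and its analogue for the weight $\sigma_ew_e$. This gives the same bound for $M^{\sigma'}$ and $M^{\sigma\sigma'}$.

The errors are summable over $j$. After $k$ steps there are $d_*$ vertices, with loading matrix $X_*$. In slot $s$, each vertex $u$ has one out-neighbour and one in-neighbour, and both have loading $y_s(u)$. By (C.2)–(C.4), the matrix $E_*=(M_0+M_0^\top)/2$ satisfies
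$$\|E_*\|_{(v)}\le Cpt^{v-1},\quad \|E_*\|_{(1)}\le Cp,\quad \Big\|E_*-\frac{X_*X_*^\top}{d_*}\Big\|\le C\varepsilon,\quad \|E_*X_*-X_*\|_{\max}\le C\delta .\tag{C.5}$$

***Step IV. Transfer to the sample.*** Suppose $n_a$ rows of $B$ are discretized to $a$, and $n_a^*$ rows of $X_*$ equal $a$. By the law of large numbers, $n_a/n_a^*=(d/d_*)\{1+O(\delta)\}$ for all $a$, with probability tending to one.

For each $a$, cut $[0,1]$ into $n_a$ equal intervals $L_i$, and also into $n^*_a$ equal intervals $L^*_u$. For rows of the same type, put
$$J_{ui}=\frac{|L_u^*\cap L_i|}{\sqrt{|L_u^*|\,|L_i|}},$$
and put $J_{ui}=0$ otherwise. Then $\|J\|\le1$, since its entries are inner products between two orthonormal systems. For small $\delta$, each row and column has at most four nonzero entries.

Within type $a$, the row sums of $J$ are $\sqrt{n_a/n_a^*}$ and the column sums are $\sqrt{n_a^*/n_a}$. Hence, entrywise,
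$$JB=\sqrt{d/d_*}\,X_*+O(\delta),\qquad J^\top X_*=\sqrt{d_*/d}\,B+O(\delta).$$
By (C.5) and (B.1), the symmetric matrix $E=J^\top E_*J$ satisfies
$$\|E\|_{(v)}\le Cpt^{v-1},\qquad \|E-P\|\le C\varepsilon+Cm\delta,\qquad \|EB-B\|_{\max}\le Cp\delta .$$

Finally, $R=E\Gamma-\Gamma$ satisfies the hypotheses of Lemma 3 with $\zeta=Cp\sqrt m\,\delta$. The resulting $F$ has $\|F\|\le C\zeta$ and $\|F\|_{(v)}\le Cm\zeta^v$. Because $v>0$, we can fix $\delta$, independently of $d$, so that $m\zeta^v\le1$ and $\zeta+m\delta\le\varepsilon$. Then $A=I_d-E+F$ satisfies
$$A\Gamma=0,\qquad\|A-Q\|\le C_1\varepsilon,\qquad\|A\|_{(v)}\le Cp^{2-v}\varepsilon^{2v-2},$$
for a constant $C_1\ge1$. Running the construction with $\varepsilon/C_1$ in place of $\varepsilon$ proves (C.1). ∎
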